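# Neighborliness of Randomly Projected Simplices of Bounded Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a uniformly random orthoprojector from $\mathbb R^n$ to $\mathbb R^d$, with $d\sim\delta n$, and let $T$ be the regular simplex with $n$ vertices. Donoho and Tanner showed that $AT$ is typically $\rho d$-neighborly for $\rho<\rho_N(\delta)$. Here $\rho_N(1/2)\approx .133$, and $\rho_N(\delta)\to0$ as $\delta\to0$. We ask how much can be gained by projecting a different simplex $BT$, where the condition number of $B$ stays bounded as $n\to\infty$.

The threshold can be brought arbitrarily close to $1/2$, the limit for all polytopes other than simplices. For each $\varepsilon\in(0,1/2]$ we give an explicit $B$, with condition number $\exp O(\varepsilon^{-1}\log\varepsilon^{-1})$, such that $ABT$ is $\lfloor(d-\varepsilon n)/2\rfloor$-neighborly with overwhelming probability. The same $B$ serves for all $d\ge\varepsilon n$. As $\varepsilon\to0$, its weak neighborliness threshold tends to $1/(2-\delta)$, which is also the largest possible value.

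Conversely, a simplex that does this for all $d\in[n/4,3n/4]$ must have condition number $\exp\Omega(\varepsilon^{-1/2})$. For a single prescribed $\delta$ we prove a weaker, polynomial lower bound.

As a consequence, when $k$ is proportional to $n$ and $\eta>0$, about $(2+\eta)k$ linear equations suffice for convex programming to recover every nonnegative $k$-sparse vector. The noise amplification depends only on $\eta$ and $k/n$.

**Key Words and Phrases:** Neighborly Polytopes. Random Projections. Upper Bound Theorem. Condition Number. Stable Sparse Recovery.

## 1 Introduction

Let $T=T^{n-1}$ be the convex hull of the standard basis of $\mathbb R^n$, and let $A$ be a uniformly distributed $d\times n$ matrix with orthonormal rows. Affentranger and Schneider [1] computed the expected face numbers of $AT$. For $d\sim\delta n$, Vershik and Sporyshev [21] found a threshold $\rho_{VS}(\delta)$ for $k/d$ below which most $k$-faces of $T$ survive the projection. Donoho and Tanner [7] found a smaller value $\rho_N(\delta)$ below which all of them survive.

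Donoho and Tanner also treated one irregular simplex, the convex hull of $T$ and the origin, and obtained the same two functions. This raises the question of how the thresholds depend on the simplex being projected. We determine their suprema over all sequences of simplices that stay within bounded distortion of the regular one.

### 1.1 Neighborliness

Let $P$ be the convex hull of $a_1,\dots,a_n\in\mathbb R^d$. We call $P$ *$k$-neighborly* if any $k$ or fewer of these points are the vertices of a simplicial face containing no other $a_i$. Write $N(P)$ for the largest such $k$, and $f_\ell(P)$ for the number of $\ell$-faces.

When $n\ge d+2$, Radon's theorem gives $N(P)\le d/2$. Cyclic polytopes attain $\lfloor d/2\rfloor$ [11]. The regular simplex falls far short of this when $\delta$ is small: by [9],
$$\rho_N(\delta)\sim\frac1{2e\log(1/\delta)},\qquad \rho_{VS}(\delta)\sim\frac1{2\log(1/\delta)},\qquad \delta\to0 .$$

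### 1.2 Distortion

For an invertible $n\times n$ matrix $B$, we call $\kappa(B)=\|B\|\,\|B^{-1}\|$ the *distortion* of the simplex $BT$. Norms are Euclidean, or the associated operator norms. From now on $P=ABT$, and the $a_i$ are the columns of $AB$.

Without a bound on $\kappa(B)$ the question is trivial, since a simplex flattened almost onto a cyclic polytope will usually project to a cyclic polytope. We require the distortion to be bounded independently of $n$.

### 1.3 Asymptotic Analysis

Let $\operatorname{neg}(w)$ denote the number of strictly negative entries of a vector $w$.

**Theorem 1 (Main Result).** *Let $0<\varepsilon\le1/2$, $b=\lceil4/\varepsilon\rceil$ and $K=b^{7b}$. For each $n\ge2b$ there is an explicit matrix $B=B_{n,\varepsilon}$, with $\|B\|=1$ and $\kappa(B)\le K$, having the following property. If $2k+\varepsilon n\le d<n$, then with probability at least $1-2e^{-\varepsilon n/2}$,*
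$$\|ABw\|\ge\|w\|/K\quad\text{for all } w\in\mathbb R^n \text{ with }\operatorname{neg}(w)\le k. \tag{1.1}$$
*On this event $P$ is $k$-neighborly, so $f_\ell(P)=f_\ell(T)$ for $0\le\ell<k$.*

Thus at every $\delta\in(0,1)$, bounded distortion allows $\rho_N(\delta)$ to be replaced by any number below $1/2$. The same simplices are nearly optimal in the weak sense.

**Theorem 2 (Weak Neighborliness).** *Suppose $d/n\to\delta\in(0,1)$ and $k/d\to\rho\in(0,1)$.*

*(a) If $B=B_{n,\varepsilon}$ with $\varepsilon<\delta$, and $\rho<\dfrac{\delta-\varepsilon}{\delta(2-\delta-\varepsilon)}$, then $f_k(P)/f_k(T)\to1$ in probability.*

*(b) If $\rho>1/(2-\delta)$, then $f_k(P)/f_k(T)\to0$ almost surely, for any sequence of invertible matrices $B$.*

Part (b) is a direct consequence of McMullen's Upper Bound Theorem [16]. We include it to show that (a) is sharp as $\varepsilon\to0$.

The constant $K$ is very large. The next theorem shows that rapid growth as $\varepsilon\to0$ cannot be avoided.

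**Theorem 3 (Converse).** *Fix $\gamma\in(0,1/2)$ and $\kappa\ge1$. There are $c=c(\gamma)>0$ and $c'=c'(\gamma,\kappa)>0$ such that the following hold for $n\ge n_0(\gamma,\kappa)$ and every $B$ with $\kappa(B)\le\kappa$.*

*(a) For every integer $d\in[\gamma n,(1-\gamma)n]$, with probability at least $1-e^{-c'n}$,*
$$N(P)\le\frac d2-\frac{cn}{\kappa^2\log(2\kappa)}.$$

*(b) For all but at most $\gamma n$ of these $d$, with probability at least $1-e^{-c'n}$,*
$$N(P)\le\frac d2-\frac{cn}{\log^2(2\kappa)}.$$

By (a), no bounded distortion attains the threshold $1/2$. Next, let $\kappa^*(\varepsilon)$ be the infimum of those $\kappa$ for which some sequence of simplices of distortion at most $\kappa$ has $N(P)\ge\lfloor(d-\varepsilon n)/2\rfloor$ with probability tending to one, uniformly in $d\in[n/4,3n/4]$. Theorem 1 and part (b) with $\gamma=1/4$ give, for small $\varepsilon$ and absolute constants $c_1,c_2>0$,
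$$c_1\,\varepsilon^{-1/2}\le\log\kappa^*(\varepsilon)\le c_2\,\varepsilon^{-1}\log(1/\varepsilon). \tag{1.2}$$
We have not determined the correct power of $\varepsilon$ in (1.2). We also do not know whether superpolynomial distortion is needed when only one value of $\delta$ is required.

### 1.4 Comparison with Earlier Results

At $\delta=1/2$ the regular simplex has $\rho_N\approx.133$ and $\rho_{VS}\approx.558$ [7, 9]. Theorems 1 and 2 approach $1/2$ and $2/3$.

The function $\rho_N$ is only a lower bound for the true threshold of the regular simplex, and Stojnic [20] obtained other lower bounds by Gaussian comparison. No refinement of that analysis can match Theorem 1. Indeed, Theorem 3(a) with $\kappa=1$ puts the true threshold strictly below $1/2$ at every $\delta\in(0,1)$. For small $\delta$, the strong threshold in Theorem 1 can be made to exceed even the weak threshold of the regular simplex.

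Nothing comparable holds for the cross-polytope. Linial and Novik [14] proved that centrally symmetric $d$-polytopes with $2n$ vertices are at most $1+O(d/(1+\log(n/d)))$-neighborly. At the opposite extreme from our question, Leroux [13] studied the least neighborly random polytopes with independent vertices.

The classical way to reach $d/2$ uses Vandermonde or partial Fourier matrices; see [8]. It does not provide a dimension-free estimate like (1.1). For example, let $F$ consist of the orthonormal Fourier rows with frequencies at most $\delta n/2$ in absolute value. Let $w$ list the coefficients of $(1-t)^{2k}$, padded with zeros. Then $\operatorname{neg}(w)=k$, while
$$\|Fw\|\le\sqrt{4k+1}\,\sin(\pi\delta/2)^{2k}\,\|w\|.$$
This instability is studied in [5, 18]. Spatial coupling [6] gives robust recovery at the information-theoretic rate for typical signals from a known distribution, but not for all sparse signals at once. We know of no earlier construction that reaches $k/d$ near $1/2$ at a given $\delta$, for all supports, with a stability constant independent of $n$.

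### 1.5 Solid Simplices

Inequality (1.1) does not require $\sum w_i=0$. It therefore also excludes nonzero affine dependences among $0,a_1,\dots,a_n$ that have at most $k$ negative coefficients. By Lemma 2.1 below, on the event (1.1) the solid simplex $\operatorname{conv}(\{0\}\cup BT)$ also projects to a $k$-neighborly polytope.

### 1.6 Applications

In both corollaries, $\varepsilon,b,K,n,d,k$ and $B$ are as in Theorem 1.

#### 1.6.1 Gaussian Point Clouds

We can realize $A$ as $(GG^{\mathsf T})^{-1/2}G$, where $G$ is a $d\times n$ standard Gaussian matrix. Put $X_i=GBe_i/\|Be_i\|$. Positive rescaling of columns preserves the sign patterns of null vectors, and our $B$ is block diagonal with blocks of size at most $b$. This gives the following.

**Corollary 1.1.** *There are jointly Gaussian points $X_1,\dots,X_n$, each distributed as $N(0,I_d)$ and falling into independent groups of at most $b$, whose convex hull is $k$-neighborly with probability at least $1-2e^{-\varepsilon n/2}$.*

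#### 1.6.2 Sparse Solution by Convex Programming

**Corollary 1.2.** *With probability at least $1-2e^{-\varepsilon n/2}$, the matrix $M=AB$, which satisfies $\|M\|\le1$, has the following property. Let $x\ge0$, let $x^{(k)}$ retain the $k$ largest entries of $x$, and let $y=Mx+e$ with $e$ arbitrary. Then every minimizer $\hat x$ of $\|Mx'-y\|$ over $x'\ge0$ obeys*
$$\|\hat x-x\|\le(2K+1)\|x-x^{(k)}\|+2K\|e\|.$$

To see this, note that $\operatorname{neg}(\hat x-x^{(k)})\le k$ and $\|M(\hat x-x^{(k)})\|\le2\|Mx^{(k)}-y\|$, and apply (1.1). In particular, a $k$-sparse $x\ge0$ is the only nonnegative solution of $Mx'=Mx$, so linear programming finds it. Taking $\varepsilon$ proportional to $k/n$ gives the statement in the abstract.

### 1.7 Contents

Section 2 constructs the simplex and proves Theorem 1, using two lemmas established in Section 3. Section 4 proves Theorem 2. Section 5, which does not use the construction, proves Theorem 3.

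## 2 Random Projections of Distorted Simplices

We choose $B$ so that it carries the whole set $\{\operatorname{neg}(w)\le k\}$ close to a small family of coordinate subspaces of dimension about $2k$. A random projection to a slightly larger dimension is well conditioned on all of these subspaces.

This second step is the familiar union-of-subspaces argument [2, 4]. Combining short algebraic blocks with a global mixing map is in the spirit of generalized concatenated codes [3].

### 2.1 Affine Dependences

An *affine dependence* is a vector $w$ with $\sum w_i=0$ and $\sum w_ia_i=0$. The following criterion is classical.

**Lemma 2.1.** *$P$ is $k$-neighborly if and only if every nonzero affine dependence has $\operatorname{neg}(w)>k$.*

*Proof.* Suppose $P$ is $k$-neighborly and $w\ne0$ is a dependence with $\operatorname{neg}(w)\le k$. Take an affine function $\phi$ that vanishes at the points with $w_i<0$ and is positive at the others. Then $0=\sum w_i\phi(a_i)>0$, a contradiction.

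Conversely, suppose there is no such $w$. Then any $k$ or fewer points are affinely independent, and their affine hull misses the convex hull of the remaining points. Separation gives an affine function vanishing at the former and positive at the latter. ∎

So the last assertion of Theorem 1 follows from (1.1).

### 2.2 The Simplex

Note that $b\ge8$. For $1\le h\le b$, let $V_h$ be the $h\times h$ matrix whose $i$-th column is
$$(1,t_i,t_i^2,\dots,t_i^{h-1})^{\mathsf T},\qquad t_i=i\,b^{-7}.$$
Split $\{1,\dots,n\}$ into $L=\lceil n/b\rceil$ consecutive blocks, all of size $b$ except possibly the last. Since $n\ge2b$, we have $2\le L\le\varepsilon n/2$. Form the block diagonal matrix having $V_h$ on each block of size $h$, and divide it by its norm. The result is $B_{n,\varepsilon}$.

We need two properties of the blocks.

**Lemma 2.2.** *Let $w\in\mathbb R^h$ have exactly $j$ negative entries, and write $V_hw=z=(z_0,\dots,z_{h-1})$. Then*
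$$\Big(\sum_{f>2j}z_f^2\Big)^{1/2}\le\theta\|z\|,\qquad\theta=\frac1{32b^2}.$$

**Lemma 2.3.** *$\kappa(B_{n,\varepsilon})\le b^{7b-5}$.*

### 2.3 Reduction to Few Subspaces

Call $I\subset\{1,\dots,n\}$ *admissible* if it meets each block in a nonempty initial segment and $|I|\le2k+L$. There are at most $b^L\le b^{\varepsilon n/2}$ admissible sets, and each satisfies
$$2\le|I|\le d-\varepsilon n/2 .$$

Suppose $\operatorname{neg}(w)\le k$, and put $z=Bw$. In each block of size $h$ where $w$ has $j$ negative entries, select the first $\min(2j+1,h)$ coordinates. The selected set $I$ is admissible. Squaring Lemma 2.2 and summing over the blocks gives
$$\|z_{I^c}\|\le\theta\|z\|. \tag{2.1}$$
The set $I$ depends only on the number of negative entries in each block, and not on their positions. This is why the binomial coefficient counting the faces of $T$ does not enter the argument.

### 2.4 The Projection

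Write $A=(GG^{\mathsf T})^{-1/2}G$ as before, and let $G_I$ consist of the columns of $G$ indexed by $I$. We use an estimate of Chen and Dongarra, in the form given in [12, Proposition A.3]. If $W$ is a $d\times p$ standard Gaussian matrix with $2\le p\le d$, then for $x>0$,
$$\operatorname{Prob}\{\sigma_{\min}(W)\le x\}\le\Big(\frac{e\sqrt d\,x}{d-p+1}\Big)^{d-p+1}.$$

Take $W=G_I$ with $I$ admissible, and $x=\sqrt n/(4b^2)$. The base is at most
$$\frac e{2\varepsilon b^2}\le\frac e{8b}\le\frac1{eb},$$
and the exponent is at least $\varepsilon n/2$. By a union bound, outside an event of probability $e^{-\varepsilon n/2}$,
$$\sigma_{\min}(G_I)\ge\frac{\sqrt n}{4b^2}\quad\text{for every admissible } I.$$
The standard bound $\operatorname{Prob}\{\|G\|>\sqrt d+\sqrt n+t\}\le e^{-t^2/2}$ gives $\|G\|\le3\sqrt n$ outside an event of probability $e^{-n/2}$.

When both estimates hold, (2.1) yields
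$$\|Gz\|\ge\frac{\sqrt n}{4b^2}(1-\theta)\|z\|-3\sqrt n\,\theta\|z\|\ge\frac{\sqrt n}{8b^2}\|z\|.$$
Finally, by Lemma 2.3 and $b^3\ge24$,
$$\|ABw\|\ge\frac{\|Gz\|}{\|G\|}\ge\frac{\|Bw\|}{24b^2}\ge\frac{\|w\|}{24\,b^{7b-3}}\ge\frac{\|w\|}K .$$
This proves Theorem 1, given the two lemmas. ∎

## 3 Properties of the Blocks

Put $r=b^{-6}$, so that $0<t_i\le r$ for all $i$.

### 3.1 Proof of Lemma 2.2

Let $2j<f\le h-1$. As in the usual proof that cyclic polytopes are neighborly, consider
$$Q(t)=\prod_{i:\,w_i<0}(t-t_i)^2=\sum_{l=0}^{2j}Q_lt^l .$$
Here $Q_{2j}=1$ and $\sum_l|Q_l|\le(1+r)^{2j}$. All the numbers $w_iQ(t_i)$ are nonnegative. Since $z_l=\sum_iw_it_i^l$, it follows that
$$0\le\sum_iw_iQ(t_i)\,t_i^{f-2j}\le r\sum_iw_iQ(t_i)=r\sum_lQ_lz_l\le r(1+r)^{2j}\|z\|_\infty .$$
The first sum equals $z_f+\sum_{l<2j}Q_lz_{f-2j+l}$. Hence
$$|z_f|\le\big((1+r)^{2j+1}-1\big)\|z\|_\infty\le2br\|z\|.$$
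There are fewer than $b$ such indices $f$, and $2b^{3/2}r\le\theta$ because $b\ge8$. ∎

### 3.2 Proof of Lemma 2.3

Each column of $V_h$ has squared norm at most $2$, so $\|V_h\|\le\sqrt{2b}$.

Row $i$ of $V_h^{-1}$ lists the coefficients of the Lagrange polynomial $\prod_{l\ne i}(t-t_l)/(t_i-t_l)$. Their absolute values sum to at most $(1+r)^{b}b^{7(b-1)}\le2b^{7(b-1)}$. Thus $\|V_h^{-1}\|\le2\sqrt b\,b^{7(b-1)}$.

Both bounds are uniform in $h$, and their product is at most $b^{7b-5}$. ∎

## 4 Weak Neighborliness

For invertible $B$, the points $a_i$ are almost surely in general position, so $P$ is a simplicial $d$-polytope with at most $n$ vertices. With $f_{-1}=1$, its $h$-vector is defined by
$$\sum_{j=0}^df_{j-1}(P)\,p^j(1-p)^{d-j}=\sum_{i=0}^dh_ip^i .$$
We use the following facts from [16]:
$$0\le h_i=h_{d-i},\qquad h_i\le\binom{n-d+i-1}{i}. \tag{4.1}$$
If $P$ is $k_0$-neighborly, the second relation is an equality for $i\le k_0$. Indeed, the defining polynomial then agrees with $(1-p)^{d-n}$ through order $p^{k_0}$.

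Select each point independently with probability $p\in(0,1)$. The chance of selecting the vertex set of a face, possibly empty, is
$$\pi(p)=(1-p)^{n-d}\sum_ih_ip^i .$$
Let $Y$ have the negative binomial law $\operatorname{Prob}\{Y=i\}=\binom{n-d+i-1}{i}p^i(1-p)^{n-d}$. Since $p^{d-i}\le p^i$ for $i\le d/2$, these facts give
$$\operatorname{Prob}\{Y\le N(P)\}\le\pi(p)\le2\operatorname{Prob}\{Y\le d/2\}, \tag{4.2}$$
where $P$ is held fixed. The variable $Y$ is a sum of $n-d$ independent geometric variables, so $Y/n\to(1-\delta)p/(1-p)$ in probability.

Put $\varphi_j=f_{j-1}(P)/\binom nj$. This sequence is nonincreasing, because subsets of faces are faces. Moreover $\pi(p)=E\varphi_J$, where $J$ is Binomial$(n,p)$. Hence
$$\varphi_{k+1}\operatorname{Prob}\{J\le k+1\}\le\pi(p)\le\varphi_{k+1}+\operatorname{Prob}\{J\le k\}. \tag{4.3}$$

For (a), choose $p$ with $\rho\delta<p<(\delta-\varepsilon)/(2-\delta-\varepsilon)$. Then $(1-\delta)p/(1-p)<(\delta-\varepsilon)/2$. By Theorem 1, $N(P)\ge\lfloor(d-\varepsilon n)/2\rfloor$ with probability tending to one. On that event (4.2) gives $\pi(p)\to1$, and (4.3) gives $\varphi_{k+1}\to1$.

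For (b), choose $p$ with $\delta/(2-\delta)<p<\rho\delta$. Then $(1-\delta)p/(1-p)>\delta/2$. Now (4.2) gives $\pi(p)\to0$, and (4.3) gives $\varphi_{k+1}\to0$. ∎

## 5 Proof of Theorem 3

We must find an affine dependence with noticeably fewer than $d/2$ negative entries. We first plant such a dependence by changing the law of the null space. A second moment estimate shows that the change is mild, and Gaussian concentration then transfers the conclusion to the original law. The device of strengthening a second moment bound by concentration goes back to Frieze [10].

Throughout, $n$ is large in terms of $\gamma$, $\kappa$ and the other fixed parameters, and $d\in[\gamma n,(1-\gamma)n]$.

### 5.1 Dual Vectors

Scale $B$ so that its singular values lie in $[1,\kappa]$. Let $H_0=\{Bw:\sum w_i=0\}$, and for $z\in H_0$ write $w(z)=B^{-1}z$. Then $\|w(z)\|\le\|z\|$, and the affine dependences of $P$ are the vectors $w(z)$ with $z\in H_0\cap\ker A$.

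Define $v_i\in H_0$ by $\langle v_i,z\rangle=w_i(z)$, and put $\Lambda=\kappa\sqrt{2/\gamma}\ge2$. Then
$$\Big\|\sum x_iv_i\Big\|\le\|x\|\ \text{ for all }x,\qquad \Big\|\sum x_iv_i\Big\|\ge\frac{\|x\|}\Lambda\ \text{ if }|\operatorname{supp}x|\le(1-\gamma/2)n. \tag{5.1}$$
For the lower bound, let $x^\circ$ be $x$ with its mean subtracted. Testing against $z=Bx^\circ$ gives $\|\sum x_iv_i\|\ge\|x^\circ\|/\kappa$. By Cauchy–Schwarz, $\|x^\circ\|^2\ge(\gamma/2)\|x\|^2$.

Let $m\le\gamma n/32$ be a positive integer. Given an index set $Z_0$ of size $n-1-d-m$, let $R$ be its complement, so that $|R|=d+m+1\ge\gamma n$. Put
$$H=\{z\in H_0:\ w_i(z)=0\text{ for }i\in Z_0\}.$$
This space has dimension $d+m$. By rotational invariance, $H\cap\ker A$ is a uniformly distributed $m$-dimensional subspace of $H$. We may therefore represent it as the range of a standard Gaussian linear map $\Gamma:\mathbb R^m\to H$.

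Let $\bar v_i$ be the orthogonal projection of $v_i$ onto $H$. For $Z\subset R$, let $\Pi_Z$ be the orthoprojector onto the span of $\{\bar v_i:i\in Z\}$. The vector $\sum x_i\bar v_i$ differs from $\sum x_iv_i$ by a combination of the $v_i$ with $i\in Z_0$, and $|Z_0|+4m\le(1-\gamma/2)n$. So (5.1) gives
$$\Big\|\sum_{i\in Z}x_i\bar v_i\Big\|\ge\frac{\|x\|}\Lambda\qquad(Z\subset R,\ |Z|\le4m,\ x\in\mathbb R^Z). \tag{5.2}$$

### 5.2 Flat Dimensions

**Definition 1.** The dimension $d$ is *$m$-flat* if $Z_0$ can be chosen so that
$$E\operatorname{tr}(\Pi_Z\Pi_{Z'})\le m/4,$$
where $Z$ and $Z'$ are independent uniform $2m$-subsets of $R$.

**Lemma 5.1.** *Let $1\le m\le\gamma n/32$.*

*(a) If $m\le\gamma n/(16\Lambda^2)$, then every $d\in[\gamma n,(1-\gamma)n]$ is $m$-flat.*

*(b) In any case, at most $64\,m\log\Lambda$ of these $d$ fail to be $m$-flat.*

*Proof.* (a) By (5.2), $\Pi_Z\preceq\Lambda^2\sum_{i\in Z}\bar v_i\bar v_i^{\mathsf T}$. By (5.1), $\sum_{i\in R}\bar v_i\bar v_i^{\mathsf T}\preceq I$. Hence $E\Pi_Z\preceq\frac{2m\Lambda^2}{\gamma n}I$, and the expected trace is at most $4m^2\Lambda^2/(\gamma n)\le m/4$.

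(b) We use a telescoping argument of the kind found in the pinning lemmas of [17, 19]. For $j\le(1-\gamma/2)n$, let $D(j)$ be the average, over $j$-sets $I$, of the logarithm of the Gram determinant of $(v_i)_{i\in I}$. The increment $D(j+1)-D(j)$ is the average of
$$\log\operatorname{dist}^2\big(v_l,\ \operatorname{span}(v_i)_{i\in I}\big),\qquad |I|=j,\ l\notin I .$$
It is nonincreasing in $j$, and by (5.1) it lies in $[-2\log\Lambda,0]$. Therefore
$$\Phi(j):=2D(j+2m)-D(j)-D(j+4m)\ge0,\qquad\sum_j\Phi(j)\le(2m)^2\cdot2\log\Lambda .$$
The second inequality holds because each difference of consecutive increments is counted at most $(2m)^2$ times. So $\Phi(j)>m/8$ for at most $64\,m\log\Lambda$ values of $j$.

Suppose $\Phi(j)\le m/8$ for $j=n-1-d-m$. Choose disjoint sets $Z_0,Z,Z''$ uniformly at random, of sizes $j,2m,2m$. Let $\lambda_l$ be the cosines of the principal angles between the ranges of $\Pi_Z$ and $\Pi_{Z''}$. Write $g(\cdot)$ for the Gram determinant of the indicated vectors $\bar v_i$. Then
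$$\operatorname{tr}(\Pi_Z\Pi_{Z''})=\sum_l\lambda_l^2\le-\sum_l\log(1-\lambda_l^2)=\log\frac{g(Z)\,g(Z'')}{g(Z\cup Z'')}.$$
Here $g(Z)$ is the Gram determinant of the $v_i$ over $Z_0\cup Z$ divided by that over $Z_0$, and similarly for the other two terms. So the right side has expectation $\Phi(j)$.

Given independent $Z$ and $Z'$, complete $Z'\setminus Z$ at random to a $2m$-subset $Z''$ of $R\setminus Z$. The pair $(Z,Z'')$ is then uniform among disjoint pairs, and
$$\operatorname{tr}(\Pi_Z\Pi_{Z'})\le\operatorname{tr}(\Pi_Z\Pi_{Z''})+|Z\cap Z'|.$$
Also $E|Z\cap Z'|\le4m^2/(\gamma n)\le m/8$. The flatness inequality thus holds on average over $Z_0$, and hence for some $Z_0$. ∎

**Lemma 5.2.** *Fix $0<\alpha<\mu\le\gamma/50$ with*
$$\alpha\log(40\Lambda^2/\alpha)\le\mu/300, \tag{5.3}$$
*and let $m=\lceil\mu n\rceil$. There is $c'=c'(\alpha,\Lambda)>0$ such that, for large $n$ and every $m$-flat $d$, with probability at least $1-e^{-c'n}$ the polytope $P$ has a nonzero affine dependence with $\operatorname{neg}(w)\le d/2-\alpha n/4$.*

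The proof occupies the next three subsections. Fix $Z_0$ as in Definition 1, and set
$$s=\lceil\alpha n\rceil\le m,\qquad\eta=\frac\alpha{40\Lambda^2},\qquad\tau=\eta^2,\qquad\beta=\Lambda^4\eta^4 .$$

### 5.3 Planting a Dependence

Choose a uniform $(m+s)$-subset $Z$ of $R$ and an independent uniform unit vector $u\in\mathbb R^m$. Let $x_Z$ be the vector in the range of $\Pi_Z$ with $w_i(x_Z)=\eta$ for all $i\in Z$. By (5.2),
$$\|x_Z\|^2\le X:=2m\Lambda^2\eta^2 .$$
Under the *planted law*, $\Gamma$ is standard Gaussian on $u^\perp$, and
$$\Gamma u=x_Z+\tau\Pi_Z\xi+(I-\Pi_Z)\xi ,$$
where $\xi$ is an independent standard Gaussian vector in $H$.

Condition on $Z$ and $u$, and consider the indices $i\in R$ with $w_i(\Gamma u)<\eta/2$.

- If $i\in Z$, the entry has mean $\eta$ and variance at most $\tau^2$. It falls below $\eta/2$ with probability at most $4\eta^2$.
- If $i$ is one of the other $d+1-s$ indices, the entry is Gaussian with mean $w_i(x_Z)$. By (5.2) its standard deviation is at least $1/\Lambda$. It falls below $\eta/2$ with probability at most $\frac12+\frac\Lambda2\big(\frac\eta2+|w_i(x_Z)|\big)$.

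We have $\sum_i|w_i(x_Z)|\le\sqrt n\,\|x_Z\|\le\Lambda\eta n$. So the expected number of such indices is at most
$$\frac{d+1-s}2+\Lambda^2\eta n+4\eta^2n\le\frac{d+1-s}2+\frac s{20}=:N_0 .$$

Let $\mathcal E$ be the closed set of maps $\Gamma$ for which some unit vector $u$ satisfies
$$\#\{i\in R:\ w_i(\Gamma u)<\eta/2\}\le N_0+1 .$$
By Markov's inequality, $\mathcal E$ has planted probability at least $1/(N_0+1)\ge1/n$. Let $\mathcal L$ be the density of the planted law with respect to the standard Gaussian law. Under the standard law, Cauchy–Schwarz gives
$$\operatorname{Prob}(\mathcal E)\ge\frac1{n^2\,E\mathcal L^2}. \tag{5.4}$$

### 5.4 The Second Moment

Regard $\Gamma$ as a vector in $H\otimes\mathbb R^m$, and put $a=1-\tau^2$. Given $(Z,u)$, the planted law is Gaussian with mean $x_Z\otimes u$ and covariance $I-a\Pi$, where $\Pi=\Pi_Z\otimes uu^{\mathsf T}$. Its density with respect to the standard law is
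$$\mathcal L_{Z,u}(\Gamma)=E_y\exp\big(\langle\zeta,\Gamma\rangle-\tfrac12\langle\zeta,\zeta\rangle\big),\qquad\zeta=x_Z\otimes u+\mathrm i\sqrt a\,\Pi y .$$
Here $y$ is standard Gaussian and the pairing is complex bilinear. The identity follows by comparing Laplace transforms. All integrals converge absolutely because $a<1$.

Take a second pair $(Z',u')$. Put $q=\langle u,u'\rangle$, and let $\lambda_1,\dots,\lambda_{m+s}$ be the principal cosines between the ranges of $\Pi_Z$ and $\Pi_{Z'}$. Integrating over $\Gamma$ first and then taking absolute values,
$$E\,\mathcal L_{Z,u}\mathcal L_{Z',u'}=Ee^{\langle\zeta,\zeta'\rangle}\le e^{q\langle x_Z,x_{Z'}\rangle}\,Ee^{-a\langle\Pi y,\Pi'y'\rangle}\le e^{|q|X}\prod_l(1-a^2q^2\lambda_l^2)^{-1/2}. \tag{5.5}$$
We now average over $q$, whose density on $[-1,1]$ is at most $\frac12\sqrt m\,(1-q^2)^{(m-3)/2}$. There are two cases.

*Pairs with $\sum\lambda_l^2\le m/2$.* Concavity gives $1-q^2\lambda^2\ge(1-q^2)^{\lambda^2}$ for $0\le\lambda\le1$. So the product in (5.5) is at most $(1-q^2)^{-m/4}$. For $m\ge12$, the average over $q$ is at most
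$$\sqrt m\,\max_q\exp\big(|q|X-(m-6)q^2/4\big)\le\sqrt m\,e^{X^2/(m-6)}\le\sqrt m\,e^{8\beta m}.$$

*Pairs with $\sum\lambda_l^2>m/2$.* These pairs are rare. The quantity $\sum\lambda_l^2=\operatorname{tr}(\Pi_Z\Pi_{Z'})$ is monotone in both sets, so by flatness its mean is at most $m/4$. Exchanging one element of either set changes it by at most $1$.

Expose the elements of $Z$ and $Z'$ one at a time; there are at most $4m$ steps. Two outcomes of a step can be coupled by a transposition so that the final sets differ by at most one exchange. The martingale increments are therefore bounded by $1$, and Azuma's inequality gives
$$\operatorname{Prob}\{\operatorname{tr}(\Pi_Z\Pi_{Z'})>m/2\}\le e^{-m/128}.$$
For every pair we have
$$(1-q^2)^{(m-3)/2}\prod_l(1-a^2q^2\lambda_l^2)^{-1/2}\le(1-a^2)^{-(s+3)/2}\le\tau^{-(s+3)}.$$
The rare pairs thus contribute at most
$$\sqrt m\,\exp\big(-m/128+X+2(s+3)\log(1/\eta)\big).$$
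Now $X\le m/3200$, and by (5.3), $2(s+3)\log(1/\eta)\le m/150+O(1)$. So this contribution is at most $\sqrt m$ for large $n$.

Altogether $E\mathcal L^2\le2\sqrt m\,e^{8\beta m}$. For large $n$, (5.4) gives
$$\operatorname{Prob}(\mathcal E)\ge e^{-9\beta n}. \tag{5.6}$$

### 5.5 Overwhelming Probability

The exponent in (5.6) is of order $\eta^4$, while the event $\mathcal E$ has a margin of order $\eta$. This difference lets concentration finish the proof.

For a standard Gaussian vector $\Gamma$, a closed set $\mathcal E$ and $t>0$, one has [15]
$$\operatorname{Prob}(\mathcal E)\cdot\operatorname{Prob}\{\operatorname{dist}(\Gamma,\mathcal E)\ge t\}\le e^{-t^2/4}.$$
Take $t^2=40\beta n$. With probability at least $1-e^{-\beta n}$, there is then a map $\Gamma'\in\mathcal E$ within Frobenius distance $t$ of $\Gamma$.

Let $u$ be a unit vector witnessing $\Gamma'\in\mathcal E$. Then $\|w(\Gamma u)-w(\Gamma'u)\|\le t$. The number of entries in which these two vectors differ by at least $\eta/2$ is at most
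$$4t^2/\eta^2=160\Lambda^4\eta^2n=\alpha^2n/10\le s/10 .$$
Since $w(\Gamma u)$ vanishes on $Z_0$, for large $n$ we get
$$\operatorname{neg}(w(\Gamma u))\le N_0+1+s/10\le d/2-s/4 .$$
The map $\Gamma$ is almost surely injective, so $w(\Gamma u)$ is a nonzero affine dependence. This proves Lemma 5.2, with $c'=\beta$. ∎

### 5.6 Choice of Parameters

Given $\mu\le\gamma/50$, put $\alpha=10^{-4}\mu/\log(\Lambda/\mu)$. Then $\log(40\Lambda^2/\alpha)\le13+3\log(\Lambda/\mu)$, so (5.3) holds.

For Theorem 3(a), take $\mu=\gamma/(20\Lambda^2)$. By Lemma 5.1(a), every $d$ in the range is $m$-flat. Here $\alpha/4\ge c(\gamma)/(\kappa^2\log(2\kappa))$.

For Theorem 3(b), take $\mu=\gamma/(100\log\Lambda)$. By Lemma 5.1(b), all but at most $\gamma n$ values of $d$ are $m$-flat. Here $\alpha/4\ge c(\gamma)/\log^2(2\kappa)$.

In both cases Lemmas 5.2 and 2.1 give $N(P)\le d/2-\alpha n/4$ with the stated probability. ∎
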